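# Streaming k-means on Well-Clusterable Data: Merged Clusters Cost a Factor of Three

Claude

*Autonomous unpublished manuscript*

## Abstract

Braverman, Meyerson, Ostrovsky, Roytman, Shindler, and Tagiku (SODA 2011) cluster a stream by keeping $O(k\log n)$ clusters, which gain points and merge but never split. These clusters give a large constant approximation to $k$-means. On $\sigma$-separable data, a recentering step then produces *facilities* whose approximation ratio tends to one. We determine how far the guarantee on the *clusters* can be improved.

The answer is three, and separability does not help. For every fixed $\sigma>0$, any algorithm that keeps $k^{1+o(1)}\operatorname{polylog} n$ clusters and never splits one has expected ratio at least $3-o(1)$ on some $\sigma$-separable Euclidean stream, as $k$ and the dimension grow. This holds with unlimited time and side memory. Conversely, for fixed $\varepsilon$ and polynomially bounded costs, we give a polynomial-time one-pass algorithm with $O(k\log^7 n)$ clusters and stored points. For any $k$ facilities chosen independently of its coins, its clusters can be assigned whole to those facilities with expected loss at most $3+\varepsilon$. Low cost alone does not give this property: clusters as cheap as the facilities can lose a factor of five.

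For service costs with an $\alpha$-approximate triangle inequality, on a known space of polynomial size, the corresponding tight ratio is $2\alpha^2+\alpha$. The analysis of Braverman et al. gives $O(\alpha^7)$.

## 1 Introduction

We study algorithms that read points one at a time and must finish with a partition of those points into $k$ clusters. A common design keeps a moderate number of working clusters, places each arrival in one of them, and merges clusters when necessary. Its advantage is that the membership of every point is known at the end without a second pass.

Braverman et al. [4] follow this design with $O(k\log n)$ working clusters. When service costs satisfy the $\alpha$-approximate triangle inequality, their approximation factor is
$$(\alpha+4\alpha^5c_{OFL}^2+4\alpha^4c_{OFL})\,c_{KS},\qquad c_{OFL}=3\alpha+\tfrac{2e}{e-1},$$
where $c_{KS}$ is the ratio of an offline algorithm run at the end. For $k$-means this exceeds $11{,}000$ even if $c_{KS}=1$. They then sample from their clusters and compute new facilities. If the data is $\sigma$-separable [19] for small enough $\sigma$, these facilities have ratio $1+O(\varepsilon)+O(\sigma^2)$.

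Their proof shows that, as $\sigma\to0$, each maintained cluster agrees with an optimum cluster on all but a vanishing fraction of its points. This suggests that the cost of the clusters might also converge to the optimum, perhaps under a better merging rule.

We show that no merging rule achieves this, and we find the exact limit (Table 1). The misplaced points are few, but they can carry most of the cost.

| Service cost | Analysis in [4] | Our upper bound | Our lower bound |
|---|---|---|---|
| Euclidean $k$-means | more than $11{,}000$ | $3+\varepsilon$ | $3-o(1)$ |
| $\alpha$-approximate triangle inequality | $O(\alpha^7)$ | $(1+\varepsilon)(2\alpha^2+\alpha)$ | $2\alpha^2+\alpha-o(1)$ |

*Table 1: Cost of the final $k$ clusters with $k\operatorname{polylog}n$ working clusters. The lower bounds hold for every fixed $\sigma$ as $k\to\infty$. The upper bounds assume an optimal final step. Ours hold in expectation for polynomially bounded costs, and the second needs a known space of polynomial size.*

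We prove two further lower bounds on separable data. The factor of three applies to every one-pass algorithm that reports the partition while storing $(1+o(1))\log k$ bits per point read (Theorem 2.3). Reaching ratio $1+\varepsilon$ by merging requires $k^{\Omega(1/\varepsilon^2)}$ clusters (Theorem 2.4).

### 1.1 Related Work

Charikar, Chekuri, Feder, and Motwani [6] formalized clustering by additions and merges for the diameter objective. BIRCH [21] is a well-known practical method built on such summaries. For $k$-median, Charikar and Panigrahy [8] proved an $\Omega(k)$ lower bound for deterministic algorithms with exactly $k$ clusters. Constant ratios with extra clusters appear in [7, 14, 4], and Liberty, Sriharsha, and Sviridenko [17] treat online $k$-means with extra clusters. Ackerman and Dasgupta [1] show that extra clusters help in recovering a target partition.

If only facilities are wanted, streaming coresets give ratio $1+\varepsilon$ [11], and separable data has smaller coresets [3]. A sampled coreset does not record where the discarded points belong. Dexter, Drineas, Woodruff, and Yasuda [12] study the space needed to report a $(1+\varepsilon)$-approximate assignment in turnstile streams. The partition coresets of Cohen-Addad, Saulpic, and Schwiegelshohn [10] preserve assignments, offline, using $k^{\varepsilon^{-O(1)}}$ groups. We know of no earlier work that determines the best constant with a near-linear number of groups.

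### 1.2 High Level Ideas

The end of a stream can dictate the facilities, by repeating each of $k$ locations many times. Doing so also makes the data as separable as we like. The working clusters must therefore be ready for any $k$ facilities. Our hard prefix is a grid, which can be cut into $k$ lines in each of many directions. A cluster with several points suits at most about one direction.

To see where three comes from, let $u$ be the vector from the centroid of a point's cluster to the point. Let $v$ be the vector from its nearest final facility to the point. Keeping clusters whole costs at most $|u|^2+|u-v|^2$ per point (Lemma 5.1). In the grid, $u$ and $v$ are nearly orthogonal and of nearly equal length, which gives $3|v|^2$.

If $u=-v$, the same expression is $5|v|^2$, and this loss can occur. Take the edge midpoints of the cube $\{0,2\}^d$ and group them by their even endpoint. These clusters cost at most one per point, as do the odd vertices used as facilities. Yet assigning whole clusters to odd vertices costs $5-4/d$ per point.

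An optimal algorithm must therefore keep $u$ from being predictably opposite to $v$. Ours pushes a copy of each arriving point away from the cluster it would join, and queries the nearest facility again. It repeats this a constant number of times and joins a random one of the answers. The push depends on a centroid that future points will determine, so we forecast that centroid.

### 1.3 Our Techniques vs. Prior Work

We mark points with probability proportional to their service cost, as in Meyerson [18], and raise the price over time, as in [7, 4]. A marked point does not itself become a facility. It doubles the opening probability of the locations that would have served it better. This reweighting comes from geometric and online set cover [5, 2].

The triangle inequality argument in Theorem 3.1 is the usual one for two-level clustering [15]. Our forecaster is a variant of the tree forecasters of Peng [20] and of Fishelson, Golowich, Mohri, and Schneider [13]. Basis vectors are a familiar source of coreset lower bounds [9]. The new ingredients are the grid instance, the pushing rule, and the analysis showing that they meet at the same constant.

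### 1.4 Definitions

The stream is a multiset $X$ of $n$ points from a set $Y$ of potential facilities. It is fixed before any coins are tossed, and $n$ is known. The service cost $\delta$ is symmetric and nonnegative, with $\delta(y,y)=0$. For $k$-means, $Y$ is a Euclidean space and $\delta(x,y)=|x-y|^2$. The *$\alpha$-approximate triangle inequality*, for $\alpha\ge1$, says that $\delta(x,z)\le\alpha\delta(x,y)+\alpha\delta(y,z)$. We write $\log$ for the binary logarithm.

For $C\subseteq Y$, let $c(x)$ be a member of $C$ nearest to $x$. For a partition $\mathcal P$ of $X$, put
$$\operatorname{cost}(X,C)=\sum_{x\in X}\delta(x,c(x)),\qquad \operatorname{cost}(\mathcal P,C)=\sum_{P\in\mathcal P}\min_{c\in C}\sum_{x\in P}\delta(x,c).$$
Let $\operatorname{cost}(\mathcal P)=\operatorname{cost}(\mathcal P,Y)$. Merging the clusters that choose the same facility gives at most $|C|$ clusters, of cost at most $\operatorname{cost}(\mathcal P,C)$. Let $OPT=OPT_k$ be the minimum of $\operatorname{cost}(X,C)$ over $|C|=k$.

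**Definition 1.1** ($\sigma$-separable [19]). *The stream is $\sigma$-separable if $OPT_k\le\sigma^2OPT_{k-1}$.*

**Definition 1.2** (Incremental algorithm). *An incremental algorithm with budget $K$ maintains a partition of the points read into at most $K$ clusters. Points that share a cluster are never separated. It ends with a partition $\mathcal Q$ into at most $k$ clusters, and its ratio is $\operatorname{cost}(\mathcal Q)/OPT$. Its time, randomness, and side memory are unrestricted.*

**Definition 1.3** (Polynomially bounded). *An instance is polynomially bounded if $OPT\ge1$ and service costs between stream points are at most a known $\Delta=n^{O(1)}$, where $\Delta\ge1$. For finite $Y$ we require this bound on all of $Y$.*

The hard instances below are polynomially bounded. Our algorithms announce each point's cluster on arrival and store only summaries. As in [4], we measure memory in points and use real arithmetic.

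## 2 A lower bound of three

The first lemma says that a suffix can dictate the facilities. Its proof is in Appendix A.

**Lemma 2.1.** *Let $Z$ consist of $m$ Euclidean points. Let $C$ consist of $k\ge2$ points at pairwise distances at least one, and suppose all squared distances between $Z$ and $C$ lie in $[1,B]$. For $\sigma,\zeta\in(0,1)$, form $X$ by appending to $Z$*
$$M=\lceil4kmB^2/(\sigma\zeta)^2\rceil$$
*copies of each point of $C$. Then $X$ is $\sigma$-separable and $OPT\le\operatorname{cost}(Z,C)$.*

*Given a partition $\mathcal Q$ of $X$ into at most $k$ clusters, let $\pi(z)$ be the point of $C$ with the most copies in the cluster of $z$, with ties broken in a fixed order. Then*
$$\operatorname{cost}(\mathcal Q)\ge\sum_{z\in Z}|z-\pi(z)|^2-\zeta m.$$

### 2.1 The Grid

Fix integers $q,R\ge2$, and put
$$k=q^{R-1},\qquad\theta=\sqrt{1-1/R}.$$
A *line in direction $i$* is a subset of $[q]^R$ obtained by fixing every coordinate except the $i$th. There are $k$ lines in each direction, and they partition the $kq$ grid points.

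**Lemma 2.2.** *Partition $[q]^R$ into at most $K$ parts. For each part and each direction $i$, choose a line in direction $i$. On average over $i$, at least $\theta^2(kq-K)$ points lie off the line chosen for their part.*

*Proof.* Consider the incidence graph between a part $P$ and its $R$ chosen lines. A cycle would give a closed walk in the grid in which every step changes a different coordinate, which is impossible. The graph is therefore a forest, with at most $|P|+R-1$ edges. The average number of missed points of $P$ is at least
$$|P|-\frac{|P|+R-1}{R}=\theta^2(|P|-1).$$
Sum over the parts. ∎

**Theorem 2.1.** *For every $\sigma\in(0,1)$ there are $R$ Euclidean streams, all $\sigma$-separable and of the same length $(k/\sigma)^{O(1)}$, such that every incremental algorithm with budget $K$ has, on one of them, expected ratio at least*
$$1+(\theta+\theta^2)\Bigl(1-\frac K{kq}\Bigr)-\frac1k.$$

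*Proof.* We work in $(\mathbb R^q)^R$. Represent $z\in[q]^R$ by $x_z=(e_{z_1},\dots,e_{z_R})$, and let $Z$ be the set of these $m=kq$ points.

Consider a line $\ell$ in direction $i$ with fixed coordinates $(y_h)_{h\ne i}$. Represent it by the point $c_\ell$ that has $0$ in block $i$ and $e_{y_h}/\theta$ in each other block $h$. Then
$$|x_z-c_\ell|^2=b+\frac2\theta\,\#\{h\ne i:z_h\ne y_h\},\tag{1}$$
where
$$b=1+(R-1)(1/\theta-1)^2=\frac2{1+\theta}.$$
These squared distances lie in $[1,2R]$.

Let $C_i$ represent the lines in direction $i$. Its points are more than one apart, and $\operatorname{cost}(Z,C_i)=mb$. The $i$th stream is $Z$ followed by copies of $C_i$, as in Lemma 2.1 with $B=2R$ and $\zeta=1/k$.

Fix the algorithm's coins. Its partition after reading $Z$ does not depend on $i$. Since clusters never split, $\pi$ is constant on each part. By Lemmas 2.1 and 2.2 and equation (1), the final cost averaged over $i$ is at least
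$$mb+2\theta(m-K)-m/k.$$
Take expectations and divide by $mb\ge OPT$. The claim follows from $2\theta/b=\theta+\theta^2$ and $b\ge1$. ∎

The same grid handles general service costs.

**Theorem 2.2.** *For every fixed $\alpha\ge1$ and every $\sigma\in(0,1)$, there is a space of size $k(q+R)$ with the $\alpha$-approximate triangle inequality and the following property. Every incremental algorithm with budget $K$, even one that knows the space, has expected ratio at least*
$$1+(2\alpha^2+\alpha-1)\,\theta^2\Bigl(1-\frac K{kq}\Bigr)$$
*on some $\sigma$-separable stream of length $(k/\sigma)^{O(1)}$.*

*Proof.* Put $A=2\alpha^2+\alpha$. Let $Y$ consist of the $m=kq$ grid points and all the lines. The cost between two distinct points, or two distinct lines, is $2\alpha$. The cost between a point and a line is $1$ if they are incident and $A$ otherwise.

Any two-step path through distinct elements has total cost at least $2$. Such a path from a point to a line has total cost at least $2\alpha+1$. The $\alpha$-approximate triangle inequality follows.

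The $i$th stream consists of the grid, followed by $M=\lceil mA/\sigma^2\rceil$ copies of each line in direction $i$. Then $OPT\le m$, and any facility set omitting one of these lines costs at least $M$. Hence the stream is $\sigma$-separable. Moreover, a final partition either costs at least $mA$ or uses exactly these lines as its facilities.

In both cases, its cost is at least that of assigning the prefix clusters whole to lines in direction $i$. By Lemma 2.2, this averages at least $m+(A-1)\theta^2(m-K)$. ∎

**Corollary 2.1.** *Fix $\sigma\in(0,1)$ and $\varepsilon>0$. No incremental algorithm with budget $k^{1+o(1)}\operatorname{polylog}n$ has expected ratio at most $3-\varepsilon$ on all $\sigma$-separable $k$-means instances. Under the $\alpha$-approximate triangle inequality, the same holds with $2\alpha^2+\alpha-\varepsilon$.*

*Proof.* Fix a large $R$, so that $\theta$ is close to one, and let $q\to\infty$. Then $n=k^{O(1)}$ and $K/(kq)=K/k^{1+1/(R-1)}\to0$. ∎

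The two proofs remain valid when the ratio is truncated at $2R$ and at $A$, respectively. So the corollary also excludes guarantees that hold with probability $1-1/n$, the form used in [4].

### 2.2 Other Uses of Memory

The next two theorems are proved in Appendix A. The first does not assume that the algorithm forms clusters as it reads.

**Theorem 2.3.** *Let $q,R,k,\theta$ be as above, and let $m\ge2$ and $\sigma\in(0,1)$. Suppose a one-pass algorithm holds at most $m(\log k+\beta)$ bits after reading $m$ points, and reports the cluster of every point only when the stream ends. On some $\sigma$-separable Euclidean stream of length $m(k/\sigma)^{O(1)}$, its expected ratio is at least*
$$1+(\theta+\theta^2)\Bigl(1-\frac{\beta+R}{\log q}\Bigr)-\frac1k.$$

For $\beta=o(\log k)$, this again excludes every ratio below three.

**Theorem 2.4.** *Let $K\ge k\ge2$ and $\sigma\in(0,1)$. Every incremental algorithm with budget $K$ has expected ratio at least $1+\frac1{70}\sqrt{\log k/\log K}$ on some $\sigma$-separable Euclidean stream of length $(K/\sigma)^{O(1)}$.*

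## 3 Opening facilities online

Both upper bounds use the following *opening rule*, with parameters $T\ge1$, $J$, and a power of two $N$. It refers to a set $G$ of at most $N$ locations and a family $\mathcal F$ of subsets of $G$. These may depend on the stream but not on the rule's coins, and they are never stored.

The rule maintains a facility set $S$, initially the first stream point, and a price $f$, initially $1/T$. When $x_t$ arrives, the calling algorithm supplies:

- a number $b_t\in[0,2\Delta]$;
- a set $U_t$ covered by $J$ members of $\mathcal F$, each disjoint from the current $S$.

Both may depend on the history. The point is *marked* with probability $\min\{1,b_t/f\}$. If it is marked, we multiply $f$ by $1+1/T$ and *hit* each $y\in U_t$. A location that is hit, and has had $h$ earlier hits, is added to $S$ with probability $2^h/N$.

A facility is never hit, so no location is hit more than $1+\log N$ times. We store a description of $U_t$ for each marked point and recompute hit counts from these descriptions.

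**Lemma 3.1.** *(a) For $\zeta\in(0,1/3)$, with probability at least $1-3\zeta$, at most $M_0=2T\ln((1+2n\Delta)/\zeta)$ points are marked and $|S|=O(M_0J\ln(|\mathcal F|/\zeta))$.*

*(b) Suppose each point is declared good or bad before its coins are tossed. Suppose that in every execution at most $D$ bad points are marked and $\sum_{\text{good}}b_t\le V_0$. If $T=D(1+1/\eta)$, then*
$$\mathbb E\sum_{\text{bad, unmarked}}b_t\le\eta(V_0+1).$$

The proof is in Appendix B. This rule already suffices to match Theorem 2.2.

**Theorem 3.1.** *Fix $\varepsilon\in(0,1)$. Consider polynomially bounded instances on a finite space $Y$ that the algorithm can enumerate, with the $\alpha$-approximate triangle inequality. There is a one-pass algorithm with $O(k\log^3(n|Y|))$ clusters and stored points, which never splits a cluster, and whose partition satisfies*
$$\mathbb E\operatorname{cost}(\mathcal P,C)\le(1+\varepsilon)(2\alpha^2+\alpha)\operatorname{cost}(X,C)$$
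*for every fixed set $C$ of $k$ facilities. It runs in time polynomial in $n$ and $|Y|$.*

*Proof.* Take $G=Y$, $J=1$, and $\eta=\varepsilon/3$. Let $N$ be $|Y|$ rounded up to a power of two. Put
$$b_t=\min_{s\in S}\delta(x_t,s),\qquad U_t=\{y:\delta(x_t,y)<b_t\}.$$
Let $\mathcal F$ consist of the sets $\{y:\delta(x,y)<b\}$ with $x\in X$ and $b\ge0$. There are at most $n(N+1)$ of them. A marked point becomes a singleton cluster. Any other point joins the cluster of its nearest facility.

Write $V=\operatorname{cost}(X,C)\ge1$, and call $x_t$ bad if $c(x_t)\in U_t$. Every marked bad point hits a member of $C$. So we may take $D=k(1+\log N)$, $V_0=V$, and $T=D(1+1/\eta)$. By Lemma 3.1(b), the sum of $b_t$ over unmarked points has expectation at most $(1+2\eta)V$.

Assign each singleton $x$ to $c(x)$, and the cluster of facility $s$ to $c(s)$. For a member $x$ of that cluster,
$$\delta(x,c(s))\le\alpha\delta(x,s)+\alpha\delta(s,c(x))\le(\alpha+\alpha^2)\delta(x,s)+\alpha^2\delta(x,c(x)).$$
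The expected total is at most $(1+2\eta)(2\alpha^2+\alpha)V$.

Finally, take $\zeta=\eta/(3n\Delta)$. If a bound in Lemma 3.1(a) is about to be exceeded, put all remaining points in one extra cluster. This enforces the budget and adds at most $3\zeta n\Delta=\eta$ to the expected cost. ∎

Merging according to an optimal $C$, which Definition 1.2 permits, gives the second row of Table 1.

## 4 Streaming Algorithm for the Clusters

Theorem 3.1 would give only ten for squared distances. We now reach three.

**Theorem 4.1.** *Fix $\varepsilon>0$. For polynomially bounded Euclidean instances, there is a polynomial-time one-pass algorithm with $O(k\log^7n)$ clusters and stored points, which never splits a cluster, and whose partition satisfies*
$$\mathbb E\operatorname{cost}(\mathcal P,C)\le(3+\varepsilon)\operatorname{cost}(X,C)$$
*for every fixed set $C$ of $k$ facilities. It keeps the size and centroid of every cluster.*

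The hidden constant and the exponent of the running time depend on $\varepsilon$. Separability is not needed.

Choose a constant $\eta\le1/100$, sufficiently small in terms of $\varepsilon$, with $1/\eta$ an integer. Put $J=L=1/\eta^2$. Until Section 5.2, we assume that the dimension is $d=O(\log n)$ and that squared distances between stream points are at most $2\Delta$.

### 4.1 Lists and Forecasts

A point $x$ assigned to facility $s$ has *offset* $a=x-s$. Each facility keeps a separate list of offsets for each value of $\lfloor\log\max\{|a|^2,1/n\}\rfloor$.

The positions $1,2,\dots$ of a list are divided into *blocks* at levels $0,\dots,L$. Each position below $2^L$ is a block by itself at every level. For $e\ge L$, the *epoch* of positions $[2^e,2^{e+1})$ is one block at level $0$. Its blocks are halved from each level to the next. **The clusters are the level-$L$ blocks and the marked singletons.**

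Each block has a forecast of its mean offset:

- at a position below $2^L$, the forecast is the offset itself;
- a whole epoch has forecast $0$;
- a left half inherits the forecast of its parent;
- a right half uses the mean of its left sibling.

The forecast $w$ of an entry is the average of the forecasts of its blocks at levels $1,\dots,L$. We can compute it before appending the entry, from the entry itself and the sizes and centroids of the clusters.

Let $\bar w$ be the average, over the same levels, of the true final means of those blocks. Both $w$ and $\bar w$ are convex combinations of $0$ and offsets belonging to the list, so
$$|w|^2,\ |\bar w|^2\le2\max\{|a|^2,1/n\}.\tag{2}$$

**Lemma 4.1.** *If a list ends with $m$ entries, each of squared norm at most $B$, then $\sum|\bar w-w|^2\le32mB/L$, where the sum is over its entries.*

The proof is in Appendix B. The lemma is deterministic, so the entries may depend on earlier forecasts.

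### 4.2 Assigning a Point

For each integer $i$, let $\Lambda_i=(\eta2^i/\sqrt d)\,\mathbb Z^d$. Every point of $\mathbb R^d$ is within $\eta2^i/2$ of $\Lambda_i$.

**Algorithm 1.** One-pass construction of the clusters.

```
 1: S ← {first point};  f ← 1/T
 2: for each point x of the stream do
 3:    r ← max{dist(x,S), 1/√n};  i ← ⌊log r⌋;  g_1 ← 0
 4:    for j = 1,…,J do
 5:       z_j ← x + g_j/2
 6:       s_j ← facility of S nearest to z_j;  a_j ← x − s_j
 7:       w_j ← forecast that a_j would receive in its list at s_j
 8:       u_j ← a_j − w_j;  g_{j+1} ← g_j + η(u_j − g_j)
 9:    U ← {y ∈ Λ_i : |y − z_j| < |s_j − z_j| for some j}
10:    with probability min{1, r²/f} do
11:       mark x and make it a singleton cluster
12:       hit every y ∈ U;  f ← (1 + 1/T) f
13:    otherwise
14:       choose j uniformly from {1,…,J}
15:       append a_j to its list at s_j
```

Here $u_j$ estimates the vector from the cluster centroid to $x$, and $g_j$ is a moving average of these estimates. We first check that the probes $z_j$ stay near $x$.

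**Lemma 4.2.** *For every point, $|g_j|\le5r$ for $j\le J+1$. For $j\le J$, we have $|a_j|\le6r$, $|w_j|\le9r$, and $|u_j-g_j|\le20r$.*

*Proof.* We use induction on $j$ and omit the subscript. Some facility is within $r$ of $x$, so $|a+g/2|\le r+|g|/2$. It follows that
$$|a|\le|g|+r,\qquad|a|^2+\langle g,a\rangle\le r^2+r|g|.$$
If $|g|\le5r$, the first inequality and (2) give the three bounds in the second sentence of the lemma.

By (2), we also have $|\langle g,w\rangle|\le|g|^2/2+|a|^2+r^2$. Hence
$$\langle g,u-g\rangle\le2r^2+r|g|-|g|^2/2.$$
If $|g|\le4r$, the update adds at most $20\eta r\le r$ to its norm. If $4r\le|g|\le5r$, the right side above is at most $-2r^2$. The update then changes $|g|^2$ by at most $-4\eta r^2+400\eta^2r^2\le0$. ∎

Lines 9–12 apply the opening rule with $b_t=r^2$. We now specify its parameters.

Since $1/n\le r^2\le2\Delta$, there are $I=O(\log n)$ possible scales $i$. By Lemma 4.2, $|z_j-x|\le2.5r$ and $|z_j-s_j|\le3.5r$. So $U$ lies within $12\cdot2^i$ of $x$. Let $G$ consist, for every scale $i$, of the points of $\Lambda_i$ within $12\cdot2^i$ of some stream point.

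A ball of radius $\rho$ has volume at most $(2\pi e/d)^{d/2}\rho^d$. Comparing with the volume of a lattice cell gives $|G|\le nI(54/\eta)^d$. Let $N=n^{O(1)}$ be this bound rounded up to a power of two.

Let $\mathcal F$ consist of the intersections of $G$ with open balls. Balls have VC-dimension $d+1$, so Sauer's lemma gives $|\mathcal F|\le(N+1)^{d+1}$. The $J$ balls in line 9 contain no facility, as the rule requires. Finally, set
$$D=kI(1+\log N),\qquad T=D(1+1/\eta).$$

## 5 From Constant to Three

### 5.1 Analysis of Algorithm 1

Fix $C$. Write $V=\operatorname{cost}(X,C)$, and for each point $x$ write $v=x-c(x)$.

**Lemma 5.1.** *Let $\mathcal P$ be any partition, and for each $x$ let $u$ be $x$ minus the centroid of its cluster. Then*
$$\operatorname{cost}(\mathcal P,C)\le\sum_x\bigl(|u|^2+|u-v|^2\bigr)=V+2\sum_x\bigl(|u|^2-\langle u,v\rangle\bigr).$$

*Proof.* Serving a cluster $P$ with centroid $\mu$ from $c$ costs $\sum_{x\in P}|u|^2+|P|\,|c-\mu|^2$. Average this over the choices $c=c(x)$ for $x\in P$, and use $c(x)-\mu=u-v$. ∎

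For each point, define
$$\varphi(a,w)=|a|^2-|w|^2-\langle a-w,v\rangle.$$
We write $\sum'$ for a sum over unmarked points. In such a sum, $a$ and $w$ are the offset and forecast selected in line 14.

**Lemma 5.2.** *In every execution, the partition $\mathcal P$ of Algorithm 1 satisfies*
$$\operatorname{cost}(\mathcal P,C)\le V+2\sum\nolimits'\varphi(a,w)+O(\eta)\Bigl(V+\sum\nolimits'r^2\Bigr).$$

*Proof.* Let $\mathcal P_\ell$ consist of the level-$\ell$ blocks and the marked singletons. Since $\mathcal P$ refines $\mathcal P_\ell$, we have $\operatorname{cost}(\mathcal P,C)\le\operatorname{cost}(\mathcal P_\ell,C)$.

Let $\bar a_\ell$ be the mean offset of a point's level-$\ell$ block. In Lemma 5.1 for $\mathcal P_\ell$, marked points have $u=0$ and unmarked points have $u=a-\bar a_\ell$. Also $\sum'|a-\bar a_\ell|^2=\sum'(|a|^2-|\bar a_\ell|^2)$. Thus
$$\operatorname{cost}(\mathcal P,C)\le V+2\sum\nolimits'\varphi(a,\bar a_\ell).$$
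Average over $\ell=1,\dots,L$. As $\varphi$ is concave in its second argument, the bound holds with $\bar w$ in place of $\bar a_\ell$.

By (2) and Lemma 4.2,
$$\varphi(a,\bar w)-\varphi(a,w)=\langle\bar w-w,\ v-\bar w-w\rangle\le|\bar w-w|\,(|v|+18r).$$
The largest squared norm in a list is at most $72r^2$ for the value $r$ of each of its points. Lemma 4.1 therefore gives $\sum'|\bar w-w|^2\le(48\eta)^2\sum'r^2$. Cauchy–Schwarz completes the proof. ∎

Call a point *bad* if $|z_j-c(x)|<|z_j-s_j|-\eta r$ for some $j$, and *good* otherwise. This is determined before its coins are tossed. The next lemma is the reason for the update in line 8.

**Lemma 5.3.** *Every good point satisfies*
$$\frac1J\sum_{j=1}^J\varphi(a_j,w_j)\le|v|^2+207\eta r^2+5\eta r|v|.$$

*Proof.* Since the point is good and $|z_j-s_j|\le3.5r$, we have $|z_j-s_j|^2\le|z_j-c(x)|^2+7\eta r^2$. Substitute $z_j-s_j=a_j+g_j/2$ and $z_j-c(x)=v+g_j/2$ to get
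$$|a_j|^2\le|v|^2+\langle g_j,v\rangle-\langle g_j,a_j\rangle+7\eta r^2.$$
Using $a_j=u_j+w_j$, we obtain
$$\varphi(a_j,w_j)\le|v|^2+7\eta r^2-\langle u_j-g_j,v\rangle-\langle u_j-g_j,g_j\rangle-\bigl(|g_j|^2+\langle g_j,w_j\rangle+|w_j|^2\bigr).$$
The expression in parentheses is nonnegative, so we may drop it.

The two remaining inner products telescope. First,
$$\frac1J\sum_j(u_j-g_j)=\frac{g_{J+1}}{\eta J},$$
and this vector has norm at most $5\eta r$. Second, summing
$$|g_{j+1}|^2-|g_j|^2=2\eta\langle u_j-g_j,g_j\rangle+\eta^2|u_j-g_j|^2$$
and using $g_1=0$ gives $\frac1J\sum_j\langle u_j-g_j,g_j\rangle\ge-200\eta r^2$. Combining these bounds proves the lemma. ∎

**Lemma 5.4.** *Algorithm 1 satisfies $\mathbb E\operatorname{cost}(\mathcal P,C)\le3V+O(\eta)(V+1)$.*

*Proof.* Since $z_1=x$, a good point has $\operatorname{dist}(x,S)\le|v|+\eta r$. Hence $r^2\le4|v|^2+1/n$, and so $\sum_{\text{good}}r^2\le4V+1$.

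For each $c\in C$ and each scale $i$, fix a point of $\Lambda_i$ nearest to $c$. If $x$ is bad and has scale $i$, the point fixed for $c(x)$ and $i$ lies in $U$. Every marked bad point thus hits one of at most $kI$ fixed locations, so there are at most $D$ such points. Lemma 3.1(b) gives
$$\mathbb E\sum_{\text{bad, unmarked}}r^2\le\eta(4V+2).$$
In particular, $\mathbb E\sum'r^2=O(V+1)$.

For any point, Lemma 4.2 gives $\varphi(a_j,w_j)\le36r^2+15r|v|\le|v|^2+93r^2$. We use this bound for bad points. For good points we use Lemma 5.3, which applies because $j$ is uniform given the history and the event that the point is unmarked. Together these yield
$$\mathbb E\sum\nolimits'\varphi(a,w)\le V+O(\eta)(V+1).$$
Now apply Lemma 5.2. ∎

### 5.2 Dimension, Space, and Time

*Proof of Theorem 4.1.* Put $\zeta=\eta/(n\Delta)$. By the Johnson–Lindenstrauss lemma [16], a random linear map to $d=O(\eta^{-2}\log(n/\zeta))=O(\log n)$ dimensions preserves all squared distances in $X\cup C$ within $1\pm\eta$, with probability at least $1-\zeta$. Run Algorithm 1 on the images, and keep centroids in both spaces.

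We have $T=O(k\log^2n)$ and $\ln|\mathcal F|=O(\log^2n)$. Lemma 3.1(a) therefore bounds the marked points by $O(k\log^3n)$ and the facilities by $O(k\log^5n)$. Each facility has $O(\log n)$ lists, and each list has $O(2^L\log n)$ clusters. This gives $O(k\log^7n)$ clusters, each described by a size and a centroid. Each marked point's set $U$ is described by a scale and $J$ balls.

The only expensive step is line 12. It enumerates $n^{O(1)}$ lattice points in a ball, coordinate by coordinate, and recomputes their hit counts. This takes polynomial time within the stated memory.

If $r^2$ ever exceeds $2\Delta$, or a bound of Lemma 3.1(a) is about to be exceeded, put all remaining points in one extra cluster. The probability that this happens or that the projection fails is at most $4\zeta$.

Every partition satisfies $\operatorname{cost}(\mathcal P,C)\le2V+2n\Delta$, by serving each cluster from the facility of its cheapest point. Failures thus contribute $O(\eta)(V+1)$ in expectation. For each successful projection, Lemma 5.4 applies to the images, and returning to the original space loses a factor $1+O(\eta)$. Since $V\ge1$, the theorem follows. ∎

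**Corollary 5.1.** *On polynomially bounded Euclidean instances, the clusters of Theorem 4.1 can be merged into at most $k$ clusters with expected ratio:*

1. *at most $3+\varepsilon$, if the final step may take exponential time;*
2. *at most $3+O(\varepsilon)+O(\sigma^2)$ in polynomial time, if the data is $\sigma$-separable with $\sigma$ below an absolute constant.*

*Both algorithms make one pass and store $O(k\log^7n)$ points.*

*Proof.* The increase in cost caused by merging clusters is determined by their sizes and centroids. For the first claim, try all merges into at most $k$ clusters, and apply Theorem 4.1 with an optimal $C$.

For the second, run the algorithm of [4] alongside ours with independent coins. It stores $O(k\varepsilon^{-1}\log n)$ points and returns $k$ facilities of expected cost $(1+O(\varepsilon)+O(\sigma^2))OPT$. Send each of our clusters to the facility nearest its centroid, and apply Theorem 4.1 conditionally on those facilities. ∎

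By Corollary 2.1, the constant three is optimal in both statements. We do not know whether it can be attained with the $O(k\log n)$ clusters used in [4].

## A Proofs from Section 2

### A.1 Proof of Lemma 2.1

Using $C$ as the facilities gives $OPT\le\operatorname{cost}(Z,C)\le mB$. With $k-1$ facilities, two points of $C$ share a nearest facility, and their copies cost at least $M/2\ge mB/\sigma^2$. This proves separability.

The bound on $\operatorname{cost}(\mathcal Q)$ is immediate if $\operatorname{cost}(\mathcal Q)\ge mB$, so assume otherwise. Each $c\in C$ has at least $M/k$ copies in some cluster. The centroid of any such cluster is within
$$\tau=\sqrt{kmB/M}\le\frac{\zeta}{2\sqrt B}<\frac12$$
of $c$. No cluster can play this role for two points of $C$. So there are exactly $k$ clusters, and each has its centroid within $\tau$ of its most frequent point of $C$.

Each $z\in Z$ therefore pays at least $|z-\pi(z)|^2-2\tau\sqrt B\ge|z-\pi(z)|^2-\zeta$. ∎

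### A.2 Proof of Theorem 2.3

Use the construction of Theorem 2.1, but let the prefix represent $m$ independent uniform grid points $z^1,\dots,z^m$. We still have $\operatorname{cost}(Z,C_i)=mb$ for every $i$.

Fix the algorithm's coins, and let $W$ be its state after the prefix. By subadditivity of entropy,
$$\sum_{t,h}H(z^t_h\mid W)\ge mR\log q-m(\log k+\beta)=m(\log q-\beta).$$
Let $p_{t,h}$ be the smallest error probability of any guess of $z^t_h$ from $W$. Fano's inequality gives $H(z^t_h\mid W)\le1+p_{t,h}\log q$. Hence
$$\sum_{t,h}p_{t,h}\ge m\Bigl(1-\frac{\beta+R}{\log q}\Bigr).$$

For a fixed direction $i$, the reported partition is a function of $W$. So is the line that $\pi$ assigns to the $t$th point. That line is a guess for each coordinate $h\ne i$ of $z^t$.

Each coordinate is guessed for a fraction $\theta^2$ of the directions. By Lemma 2.1 and (1), the expected cost averaged over $i$ is at least $mb+2\theta\sum_{t,h}p_{t,h}-m/k$. Divide by $mb$, average over the coins, and fix a prefix and a direction that attain at least the average. ∎

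### A.3 Proof of Theorem 2.4

Here we put $R=\lceil2\log K/\log k\rceil$, so that $2\le R\le3\log K/\log k$. Let $Z=\{x_z:z\in[k]^R\}$, with the same representation as before. It has $m=k^R\le kK^2$ points.

Let $C_i$ consist of the $k$ points that have $\sqrt R\,e_y$ in block $i$, for some $y\in[k]$, and zero elsewhere. The squared distance from $x_z$ to such a point is $2R-2\sqrt R\ge1$ if $z_i=y$, and $2R$ otherwise. Form the $i$th stream by Lemma 2.1 with $B=2R$ and $\zeta=1/20$.

Fix the coins. Let $z$ be uniform, and let $P$ be its cluster after the prefix. Then
$$\sum_iH(z_i\mid P)\ge R\log k-\log K\ge\tfrac R2\log k.$$
Let $p$ be the average over $i$ of the smallest error probability in guessing $z_i$ from $P$. By Fano's inequality and concavity, $H_2(p)+p\log k\ge\frac12\log k$, where $H_2$ is the binary entropy. Since $H_2(1/20)<0.29$ and $\log k\ge1$, this forces $p>1/20$.

By Lemma 2.1, the final cost exceeds $\operatorname{cost}(Z,C_i)=m(2R-2\sqrt R)$, on average over $i$, by at least
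$$2\sqrt R\,m/20-m/20\ge\sqrt R\,m/20.$$
For some $i$, the expected ratio is therefore at least $1+1/(40\sqrt R)$. The claim follows from $40\sqrt3<70$. ∎

## B Proofs from Sections 3 and 4

### B.1 Proof of Lemma 3.1

Let $f_t$ be the price when $x_t$ arrives, $p_t$ its marking probability, and $f_*$ the final price. Marking $x_t$ raises the price by $f_t/T$, so
$$T\,\mathbb Ef_*=1+\mathbb E\sum_tp_tf_t.\tag{3}$$
We also have $(1-p_t)b_t\le p_tf_t\le b_t$.

**Part (b).** Good points contribute at most $V_0$ to the sum in (3). Bad points contribute the expected total of $f_t$ over marked bad points, which is at most $D\,\mathbb Ef_*$. Hence $(T-D)\mathbb Ef_*\le V_0+1$, and
$$\mathbb E\sum_{\text{bad}}(1-p_t)b_t\le\mathbb E\sum_{\text{bad}}p_tf_t\le D\,\mathbb Ef_*\le\eta(V_0+1).$$

**Part (a).** If $M$ points are marked, then $Tf_*=(1+1/T)^M\ge e^{M/(2T)}$. By (3), $T\,\mathbb Ef_*\le1+2n\Delta$. Markov's inequality gives $M\le M_0$ with probability at least $1-\zeta$.

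For $A\subseteq G$, let $\omega(A)$ be the sum of the success probabilities of all opening coins tossed so far for locations in $A$. Consider the process that equals $e^{\omega(A)}$ while all these coins have failed, and zero afterwards. It is a nonnegative supermartingale, because $(1-p)e^p\le1$.

Apply the maximal inequality and a union bound over $\mathcal F$. With probability at least $1-\zeta$, at all times, every $A\in\mathcal F$ disjoint from $S$ has
$$\omega(A)\le W:=\ln(|\mathcal F|/\zeta).$$

The next coin for a location $y$ has success probability exactly $\omega(\{y\})+1/N$. On the event above, each marked point therefore adds at most $JW+1$ to $\omega(G)$. If also $M\le M_0$, then $\omega(G)\le M_0(JW+1)$ at the end.

Finally, $2^{|S|-1}e^{-\omega(G)}$ is a supermartingale, because $1+p\le e^p$. With probability at least $1-\zeta$, it ends at most $1/\zeta$. On all three events,
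$$|S|\le1+\frac{M_0(JW+1)+\ln(1/\zeta)}{\ln2}.\qquad∎$$

### B.2 Proof of Lemma 4.1

Positions below $2^L$ have no error. Pad the last epoch with zero vectors. This does not change the forecasts of the real entries, and the padded epochs have total length at most $2m$.

Consider one padded epoch, of length $m'$. Let $E_\ell$ be the sum, over its positions, of the squared distance between the mean and the forecast of the level-$\ell$ block. Let $\Gamma_\ell$ be the sum, over its positions, of the squared distance between the block means at levels $\ell$ and $\ell-1$. By orthogonality,
$$E_0+\sum_{\ell=1}^L\Gamma_\ell\le m'B.$$

Take a block with mean $\mu$ and forecast $F$, whose left and right halves have means $\mu+y$ and $\mu-y$. The average squared error of the two halves is
$$\tfrac12|\mu+y-F|^2+\tfrac12|2y|^2\le\tfrac34|\mu-F|^2+\tfrac72|y|^2.$$
Thus $E_\ell\le\frac34E_{\ell-1}+\frac72\Gamma_\ell$. Summing over $\ell$ and rearranging gives
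$$\sum_{\ell=1}^LE_\ell\le3E_0+14\sum_{\ell=1}^L\Gamma_\ell\le14m'B.$$
All epochs together contribute at most $28mB$.

At each level $\ell$, padding changes the mean of at most one block containing real entries. That block has at most $m2^{-\ell}$ entries, each with squared error at most $4B$. These blocks add at most $4mB$ over all levels.

The squared errors therefore total at most $32mB$ over all entries and levels. By convexity, each $|\bar w-w|^2$ is at most the average of that entry's $L$ squared errors. ∎
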